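\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\sm}{\setminus}
\newcommand{\av}[1]{\langle #1\rangle_S}

\title{From Spectral Independence to Block Factorization of Entropy:\\
A Proof with Two Spins at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanca, Caputo, Chen, Parisi, \v{S}tefankovi\v{c} and Vigoda proved that a
spectrally independent, marginally bounded spin system on a bounded-degree graph
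satisfies factorization of entropy for arbitrary blocks. Consequently, a
contractive coupling for one local Markov chain gives optimal mixing for all
heat-bath block dynamics and for the Swendsen--Wang dynamics. We give a short,
self-contained proof of these results, hard constraints included. Earlier proofs
split a sparse random set into connected components and weigh the cost of a large
component against its probability. We replace this analysis by one inequality for
two spins, which shows that the isolated vertices of the random set account for at
least half of the derivative of its expected entropy. The resulting factorization
constant is $2(1+4\Delta/b^4)^{1+\eta/b}$.
\end{abstract}

\section{Introduction}

Spectral independence, introduced by Anari, Liu and Oveis Gharan~\cite{ALO20}, is a
bound on the pairwise correlations of a Gibbs distribution that yields fast
convergence of Markov chains. Chen, Liu and Vigoda~\cite{CLV21} used it to obtain
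$O(n\log n)$ mixing of the Glauber dynamics on $n$-vertex graphs of bounded degree.
Blanca, Caputo, Chen, Parisi, \v{S}tefankovi\v{c} and Vigoda~\cite{BCC21} then
established, for marginally bounded systems on such graphs, the implications
\[
\text{Contractive Coupling}\;\Longrightarrow\;\text{Spectral Independence}
\;\Longrightarrow\;\text{General Block Factorization},
\]
and deduced optimal mixing for a much wider family of chains. Most of the work lies
in the second implication. The purpose of this paper is to show that it follows from
three elementary inequalities for one-spin and two-spin marginals. We also prove the
first implication and the consequences for mixing, so that the whole argument is in
one place.

Let $\mu$ be the Gibbs distribution of a $q$-state spin system on a graph $G=(V,E)$
with $n\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. Let
$\Omega\subset[q]^V$ be its support. Given a probability distribution $\alpha$ on
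the subsets of $V$, the \emph{$\alpha$-weighted heat-bath block dynamics} draws a
block $B$ from $\alpha$ and resamples the spins in $B$ from $\mu$, given the other
spins. Its natural rate is
\[
\delta(\alpha)=\min_{x\in V}\sum_{B\ni x}\alpha_B ,
\]
which we assume to be positive. As in~\cite{BCC21}, \emph{optimal mixing} means
mixing time $O(\delta(\alpha)^{-1}\log n)$, and \emph{optimal entropy decay} means a
modified log-Sobolev constant of order at least $\delta(\alpha)$, both uniformly in
$n$ and $\alpha$.

\subsection{Applications}

The applications in~\cite{BCC21} are to $q$-colorings with
$q>(\frac{11}{6}-\epsilon_0)\Delta$ for a small fixed $\epsilon_0>0$, to the
ferromagnetic Ising model in the tree uniqueness region, and to the ferromagnetic
Potts model at high temperature. In each case a coupling or an influence bound from
the literature is inserted into the general theorems. We prove these general
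theorems under the same hypotheses, and do not revisit the model-specific inputs.

\subsection{Spectral independence definitions}

A \emph{pinning} is an assignment $\tau$ of spins to a set $U\subset V$ with
$\mu(\sigma_U=\tau)>0$. We write $\mu^\tau=\mu(\cdot\mid\sigma_U=\tau)$, and denote
by $\Omega^\tau$ its support and by $\Omega^\tau_x$ the set of spins that it allows
at $x$. We keep the standing assumption of~\cite[Section~2.1]{BCC21} that $\mu$ is
\emph{totally connected}: every $\Omega^\tau$ is connected under changes of a single
spin.

\begin{definition}[Spectral independence]
The influence matrix $J^\tau$ is indexed by the pairs $(x,a)$ with $x$ unpinned and
$a\in\Omega_x^\tau$. Its entries vanish when $x=y$, and otherwise are
\[
J^\tau(x,a;y,c)=\mu^\tau(\sigma_y=c\mid\sigma_x=a)-\mu^\tau(\sigma_y=c).
\]
The system is \emph{$\eta$-spectrally independent}, where $\eta\ge0$, if no $J^\tau$
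has an eigenvalue larger than $\eta$.
\end{definition}

\begin{definition}[Marginal boundedness]
The system is \emph{$b$-marginally bounded} if $\mu^\tau(\sigma_x=a)\ge b$ whenever
$\tau$ is a pinning and $a\in\Omega^\tau_x$. We assume $0<b\le1/2$, since $\mu$ is a
point mass if $b>1/2$.
\end{definition}

\subsection{Consequences of spectral independence}

For $f:\Omega\to\R_+$, let $\mu_Bf$ be the conditional expectation of $f$ given the
spins outside $B$, and set
\[
\Ent f=\mu\big[f\log(f/\mu[f])\big],\qquad
\mu[\Ent_Bf]=\mu\big[f\log(f/\mu_Bf)\big].
\]
Following Caputo and Parisi~\cite{CP20}, \emph{general block factorization} holds
with constant $C$ if, for all $\alpha$ and $f$,
\begin{equation}\label{eq:gbf}
\delta(\alpha)\Ent f\le C\sum_{B\subset V}\alpha_B\,\mu[\Ent_Bf].
\end{equation}
The main theorem is~\cite[Theorem~1.7]{BCC21}, which we prove in the following form.

\begin{theorem}\label{thm:main}
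Every $\eta$-spectrally independent and $b$-marginally bounded spin system on a
graph with degrees at most $\Delta$ satisfies general block factorization with
constant
\begin{equation}\label{eq:C}
C=2\left(1+\frac{4\Delta}{b^4}\right)^{1+\eta/b}.
\end{equation}
For every $\alpha$, the $\alpha$-weighted heat-bath block dynamics has modified
log-Sobolev constant at least $\delta(\alpha)/C$ and mixing time at most
$\lceil C\delta(\alpha)^{-1}\log(8n\log(1/b))\rceil$.
\end{theorem}

Since $C\le(2/b)^{4\Delta(1+\eta/b)}$, this includes the quantitative bound
of~\cite{BCC21}. It also gives~\cite[Theorem~1.8]{BCC21}, through a particular
choice of $\alpha$.

\begin{theorem}\label{thm:sw}
If a ferromagnetic Ising or Potts model satisfies the hypotheses of
Theorem~\ref{thm:main}, then its Swendsen--Wang dynamics has modified log-Sobolev
constant at least $b/C$ and mixing time at most
$\lceil Cb^{-1}\log(8n\log(1/b))\rceil$, with $C$ as in~\eqref{eq:C}.
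\end{theorem}

The proof of~\eqref{eq:gbf} in~\cite{BCC21} has two steps, modeled on~\cite{CLV21}.
The first shows that a sparse random block $S$ retains a constant fraction of the
entropy. The second, which is the delicate one, passes from $S$ to arbitrary blocks.
It decomposes the entropy over the connected components of $S$ and factorizes each
component along a proper coloring of $G$, at a cost exponential in its size. It then
pays this cost with a tail bound for component sizes, conditional on the
intersection of $S$ with a color class, and ends with Shearer's inequality in each
class.

Blanca and Zhang~\cite{BZ23} obtained bounds polynomial in $\Delta$, also by way of
color classes. The closest work is that of Guo and Pan~\cite{GP27}. They shorten the
first step and remove the dependence on $\Delta$ altogether, a strengthening that we
do not recover. For measures with full support they avoid components, by sampling
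edges and using stochastic domination. With hard constraints, as in colorings or the
hard-core model, their second step again uses a coloring, a bound for components of
every size, and a count of connected sets~\cite[Section~5]{GP27}.

Our contribution is a second step that uses no component decomposition, coloring,
counting or Shearer inequality. We study the increment $D_x(S)$ by which a vertex $x$
raises the entropy $\mu[\Ent_Sf]$. If $x$ has a neighbor $y$ in $S$, the joint law
of these two spins gives
\[
D_x(S)\le b^{-4}\big(D_x(S\sm y)+D_y(S\sm x)\big),
\]
however large their component may be. The right side consists of increments of the
same kind as the left. Since $S$ rarely contains a neighbor of a given vertex, these
terms are absorbed on averaging. Only isolated vertices remain, and convexity takes
care of them. Inequalities for two variables of this type are standard. To our
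knowledge, their use in this absorption argument is new. The other parts of the
paper are short versions of known arguments, credited where they appear.

\subsection{Establishing spectral independence}

For weights $w:V\to(0,\infty)$, put
$d_w(\sigma,\sigma')=\sum_xw(x)\IND\{\sigma_x\ne\sigma'_x\}$. For a metric $d$ on
$\Omega$, let $W_d(\pi,\pi')$ be the least expected distance in a coupling of $\pi$
and $\pi'$. Consider a family of Markov chains $P^\tau$ on $\Omega^\tau$, one for
each pinning, such that $\mu^\tau$ is stationary for $P^\tau$.

\begin{definition}[Contraction and locality]
The family is \emph{$\kappa$-contractive} for $d$ if
\[
W_d\big(P^\tau(\sigma,\cdot),P^\tau(\sigma',\cdot)\big)\le\kappa\,d(\sigma,\sigma')
\]
for all $\tau$ and all $\sigma,\sigma'\in\Omega^\tau$. It is \emph{$\Phi$-local} for
$w$ if
\[
W_{d_w}\big(P^\tau(\sigma,\cdot),P^{\tau'}(\sigma,\cdot)\big)\le\Phi\,w(x)
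\]
whenever the pinning $\tau'$ extends $\tau$ to one more vertex $x$ and
$\sigma\in\Omega^{\tau'}$.
\end{definition}

\begin{theorem}\label{thm:coupling}
Suppose that $\gamma^{-1}d_w\le d\le\gamma d_w$ and $\kappa<1$. If some family of
chains is $\kappa$-contractive for $d$ and $\Phi$-local for $w$, then $\mu$ is
$\eta$-spectrally independent with $\eta=2\gamma^2\Phi/(1-\kappa)$.
\end{theorem}

This combines Theorems~1.10, 1.11 and~4.8 of~\cite{BCC21}; see
Remark~\ref{rem:local}, and see Liu~\cite{Liu21} for a closely related result. Thus,
for fixed $b$ and $\Delta$, a contractive coupling with
$\gamma^2\Phi/(1-\kappa)=O(1)$ gives the optimal bounds of
Theorems~\ref{thm:main} and~\ref{thm:sw}.

Section~\ref{sec:prelim} sets up the notation. Theorem~\ref{thm:main} is proved in
Sections~\ref{sec:general} and~\ref{sec:random}, the former containing the new step.
Sections~\ref{sec:coupling} and~\ref{sec:sw} prove Theorems~\ref{thm:coupling}
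and~\ref{thm:sw}. No result from the papers cited is used in the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spin systems}

The Gibbs distribution has the form
\[
\mu(\sigma)\propto\prod_{\{x,y\}\in E}A_{xy}(\sigma_x,\sigma_y)
\prod_{x\in V}\lambda_x(\sigma_x),\qquad\sigma\in[q]^V,
\]
with nonnegative interactions $A_{xy}$ and fields $\lambda_x$. A boundary condition
can be absorbed into the fields. We use this form only through the \emph{Markov
property}: if $x$ is unpinned and its neighborhood $N(x)$ is pinned by $\tau$, then
the law of $\sigma_x$ under $\mu^\tau$ depends only on $\tau_{N(x)}$.

\subsection{Entropy increments}

The relative entropy $H(\pi'\mid\pi)=\pi'[\log(\pi'/\pi)]$ is convex in $\pi'$ and
satisfies Pinsker's inequality
\begin{equation}\label{eq:pinsker}
\Big(\sum_a|\pi'(a)-\pi(a)|\Big)^2\le2H(\pi'\mid\pi).
\end{equation}
By continuity and homogeneity, it is enough to prove~\eqref{eq:gbf} when $f>0$ and
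$\mu[f]=1$. Fix such an $f$, let $\nu=f\mu$, and for $S\subset V$ and $x\in V$ define
\[
F(S)=\mu[\Ent_Sf]=\nu\big[\log(f/\mu_Sf)\big],\qquad D_x(S)=F(S)-F(S\sm x),
\]
where $S\sm x$ stands for $S\sm\{x\}$. Then $F(\emptyset)=0$, $F(V)=\Ent f$, and
$D_x(S)=0$ for $x\notin S$.

Let $\tau$ be a pinning on $V\sm S$, let $\nu^\tau$ be $\nu$ conditioned on $\tau$,
and let $T\subset S$. The law of $\sigma_T$ under $\nu^\tau$ has density
$g_T=\mu_{S\sm T}f/\mu_Sf$, evaluated on $\Omega^\tau$, with respect to its law
under $\mu^\tau$. The relative entropy of these two laws is
\[
h_T=h_T^\tau=\nu^\tau[\log g_T].
\]
Write $\av{\cdot}$ for the average over $\tau$, distributed as $\sigma_{V\sm S}$
under $\nu$. The definition of $F$ gives the chain rule
$F(S)-F(S\sm T)=\av{h_T}$. In particular $F$ is increasing, every $D_x(S)$ is
nonnegative, and for distinct $x,y\in S$,
\begin{equation}\label{eq:increments}
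D_x(S)=\av{h_x},\qquad D_x(S\sm y)=\av{h_{xy}-h_y}.
\end{equation}
Here the subscripts $x$ and $xy$ abbreviate $\{x\}$ and $\{x,y\}$, and the first
identity holds for every $x\in S$.

\subsection{Random blocks}

Let $\E_t$ denote expectation over a random set $S$ that contains each vertex
independently with probability $t$. For any function $\Gamma$ of subsets of $V$, the
polynomial $\E_t[\Gamma(S)]$ satisfies the Margulis--Russo formula
\begin{equation}\label{eq:russo}
t\,\frac{d}{dt}\,\E_t[\Gamma(S)]=\sum_{y\in V}\E_t\big[\Gamma(S)-\Gamma(S\sm y)\big].
\end{equation}
Indeed, give each vertex $y$ its own probability $t_y$. The expectation is affine in
$t_y$ and equals $\E[\Gamma(S\sm y)]$ at $t_y=0$, so applying $t_y\,\partial/\partial t_y$
produces the term indexed by $y$.

\subsection{Implications of block factorization}

Let $P$ be a Markov chain that is reversible for $\mu$. Its \emph{mixing time} is
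the least $k$ such that $\|P^k(\sigma,\cdot)-\mu\|_{\mathrm{TV}}\le1/4$ for all
$\sigma\in\Omega$. Its \emph{modified log-Sobolev constant} is the largest $\rho$
such that $\mu[(f-Pf)\log f]\ge\rho\Ent f$ for all $f>0$. The next lemma is standard.

\begin{lemma}\label{lem:mixing}
Let $\mu$ be $b$-marginally bounded and satisfy~\eqref{eq:gbf}. Suppose that $P$ is
reversible and that
\begin{equation}\label{eq:dominated}
\Ent(Pf)\le\sum_B\alpha_B\Ent(\mu_Bf)\qquad\text{for all }f\ge0.
\end{equation}
Put $\rho=\delta(\alpha)/C$. Then $P$ has modified log-Sobolev constant at least
$\rho$ and mixing time at most $\lceil\rho^{-1}\log(8n\log(1/b))\rceil$.
\end{lemma}

\begin{proof}
Since $\Ent(\mu_Bf)=\Ent f-\mu[\Ent_Bf]$, we have $\Ent(Pf)\le(1-\rho)\Ent f$. If
$f>0$ and $\mu[f]=1$, then $\mu[Pf\log(Pf/f)]\ge0$, and so
\[
\mu[(f-Pf)\log f]\ge\Ent f-\Ent(Pf)\ge\rho\Ent f.
\]
By reversibility, $P^k(\sigma,\cdot)$ has density $P^kf_\sigma$, where
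$f_\sigma=\IND_{\{\sigma\}}/\mu(\sigma)$. Pinning one vertex at a time shows that
$\mu(\sigma)\ge b^n$. Hence $H(P^k(\sigma,\cdot)\mid\mu)\le e^{-\rho k}n\log(1/b)$.
This is at most $1/8$ at the stated time, and~\eqref{eq:pinsker} completes the proof.
\end{proof}

\section{Random block factorization implies general block factorization}
\label{sec:general}

The following comparison between a sparse random block and arbitrary blocks does not
require spectral independence.

\begin{theorem}\label{thm:general}
Let the system be $b$-marginally bounded, with degrees at most $\Delta$, and put
$\theta=(1+4\Delta/b^4)^{-1}$. Then, for every $\alpha$,
\[
\delta(\alpha)\,\E_\theta[F(S)]\le2\sum_B\alpha_BF(B).
\]
\end{theorem}

Together with the bound for random blocks in Section~\ref{sec:random}, it yields the
main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:random} below gives $\theta^{1+\eta/b}\Ent f\le\E_\theta[F(S)]$.
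Theorem~\ref{thm:general} then gives~\eqref{eq:gbf} with $C=2\theta^{-1-\eta/b}$.
The block dynamics $Pf=\sum_B\alpha_B\mu_Bf$ is reversible and
satisfies~\eqref{eq:dominated} by convexity, so Lemma~\ref{lem:mixing} applies.
\end{proof}

Theorem~\ref{thm:general} rests on two lemmas. The first handles the isolated
vertices of $S$, and the second all the others.

\begin{lemma}\label{lem:isolated}
If $x\in T\subset S$ and $x$ has no neighbor in $S$, then $D_x(S)\le D_x(T)$.
\end{lemma}

\begin{lemma}\label{lem:two}
In a $b$-marginally bounded system, any two distinct vertices $x,y\in S$ satisfy
\[
D_x(S)\le b^{-4}\big(D_x(S\sm y)+D_y(S\sm x)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $I(S)$ be the set of vertices of $S$ with no neighbor in $S$. Apply
Lemma~\ref{lem:two} to each $x\in S\sm I(S)$ and one of its neighbors $y\in S$. Each
edge is used at most twice and all increments are nonnegative, so
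\begin{equation}\label{eq:split}
\sum_{x\in V}D_x(S)\le\sum_{x\in I(S)}D_x(S)
+\frac{2}{b^4}\sum_{x\in V}\sum_{y\in N(x)}\IND\{y\in S\}\,D_x(S\sm y).
\end{equation}
Let $0<t\le\theta$. A set $S$ containing $y$ is $t/(1-t)$ times as likely as
$S\sm y$, and therefore
\[
\E_t\big[\IND\{y\in S\}D_x(S\sm y)\big]
=\frac{t}{1-t}\,\E_t\big[\IND\{y\notin S\}D_x(S)\big]
\le\frac{b^4}{4\Delta}\,\E_t[D_x(S)].
\]
In expectation, the last term of~\eqref{eq:split} is thus at most half of the left
side. Absorbing it gives
\begin{equation}\label{eq:absorb}
\E_t\Big[\sum_{x\in V}D_x(S)\Big]\le2\,\E_t\Big[\sum_{x\in I(S)}D_x(S)\Big].
\end{equation}
For $x\in I(S)$, Lemma~\ref{lem:isolated} with $T=S\cap B$ shows that
\[
\delta(\alpha)D_x(S)\le\sum_{B\ni x}\alpha_BD_x(S)\le\sum_B\alpha_BD_x(S\cap B).
\]
Inserting this into~\eqref{eq:absorb}, we get
\[
\delta(\alpha)\,\E_t\Big[\sum_{x\in V}D_x(S)\Big]
\le2\sum_B\alpha_B\,\E_t\Big[\sum_{x\in V}D_x(S\cap B)\Big].
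\]
By~\eqref{eq:russo}, applied to $F(S)$ and to $F(S\cap B)$, this says that
\[
\delta(\alpha)\,\frac{d}{dt}\E_t[F(S)]\le2\sum_B\alpha_B\,\frac{d}{dt}\E_t[F(S\cap B)].
\]
Integrate over $(0,\theta]$, and use $F(\emptyset)=0$ and $F(S\cap B)\le F(B)$.
\end{proof}

It remains to prove the two lemmas. The first is the usual convexity argument for
conditionally independent spins; compare~\cite[Lemma~2.7]{BCC21}.

\begin{proof}[Proof of Lemma~\ref{lem:isolated}]
Fix a pinning $\tau$ on $V\sm S$, and let $\tau'$ be its random extension to
$V\sm T$, drawn from $\nu^\tau$. The law of $\sigma_x$ under $\nu^\tau$ is the
average of its laws under $\nu^{\tau'}$. Its laws under $\mu^\tau$ and $\mu^{\tau'}$
are equal by the Markov property, because $\tau$ already pins $N(x)$. By convexity of
relative entropy, $h_x^\tau$ is at most the average of $h_x^{\tau'}$. Now average
over $\tau$ and use~\eqref{eq:increments}.
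\end{proof}

The second plays the role of the bounds for whole components
in~\cite[Lemma~4.2]{CLV21} and~\cite[Lemma~5.1]{GP27}, and like the latter it is
proved by a path argument. Here all but two spins of $S$ are summed out, so the
constant does not depend on $S$.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
By~\eqref{eq:increments}, it suffices to show that for each pinning $\tau$ on
$V\sm S$,
\begin{equation}\label{eq:two}
h_x\le b^{-4}(2h_{xy}-h_x-h_y).
\end{equation}
Let $\pi$ be the law of $(\sigma_x,\sigma_y)$ under $\mu^\tau$. Regard its support
as the edge set of a bipartite graph with sides $\Omega^\tau_x$ and $\Omega^\tau_y$.
Each edge has $\pi(a,c)\ge b^2$, as we see by pinning $x$ and then $y$. The graph is
connected, because $\Omega^\tau$ is connected and a change of one spin preserves
$\sigma_x$ or $\sigma_y$. Summing along a simple path from a minimizer of $g_x$ to a
maximizer gives
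\[
\max g_x-\min g_x\le\sum_{(a,c):\,\pi(a,c)>0}|g_x(a)-g_y(c)|
\le b^{-2}\,\pi\big[|g_x-g_y|\big].
\]
Next, $H(g_{xy}\pi\mid g_x\pi)=h_{xy}-h_x$, and likewise for $y$. The triangle
inequality and~\eqref{eq:pinsker} give
\[
\pi\big[|g_x-g_y|\big]\le\sqrt{2(h_{xy}-h_x)}+\sqrt{2(h_{xy}-h_y)}
\le2\sqrt{2h_{xy}-h_x-h_y}.
\]
Finally, $\log u\le u-1$ and $\pi[g_x]=1$ give
\[
h_x=\pi[g_x\log g_x]\le\Var_\pi(g_x)\le\tfrac14(\max g_x-\min g_x)^2 .
\]
The last three displays prove~\eqref{eq:two}.
\end{proof}

\section{Spectral independence and random block factorization}\label{sec:random}

This section shows that a random block retains a constant fraction of the entropy.

\begin{theorem}\label{thm:random}
If the system is $\eta$-spectrally independent and $b$-marginally bounded, then
\[
\E_t[F(S)]\ge t^{1+\eta/b}\Ent f\qquad\text{for all }0<t\le1.
\]
\end{theorem}

For blocks of fixed size, bounds of this type are due to~\cite{CLV21,BCC21}. The
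statement above is in~\cite[Lemma~2.2]{GP27}; see also~\cite[Lemma~1]{HT27} and the
localization method of~\cite{CE22}. We obtain it by applying~\eqref{eq:russo} twice,
which avoids an induction on the number of vertices. The input is the local estimate
of~\cite[Lemma~5.4]{BCC21}, with the sharper constant used in~\cite{GP27}.

\begin{lemma}\label{lem:si}
Under the hypotheses of Theorem~\ref{thm:random}, every $S\subset V$ satisfies
\[
\sum_{x\in S}\,\sum_{y\in S\sm x}\big(D_x(S)-D_x(S\sm y)\big)
\le\frac{\eta}{b}\sum_{x\in S}D_x(S).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $K=1+\eta/b$, $\varphi(t)=\E_t[F(S)]$ and $\psi(t)=\E_t[\sum_xD_x(S)]$.
By~\eqref{eq:russo} we have $t\varphi'(t)=\psi(t)$ and
\[
t\psi'(t)=\E_t\Big[\sum_{x,y\in S}\big(D_x(S)-D_x(S\sm y)\big)\Big]\le K\psi(t).
\]
Here the terms with $x=y$ contribute $\psi(t)$, and Lemma~\ref{lem:si} bounds the
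others. Thus $\psi'\le K\varphi'$. Since $\psi(0)=\varphi(0)=0$, integration gives
$t\varphi'=\psi\le K\varphi$. Hence $t^{-K}\varphi(t)$ is nonincreasing on $(0,1]$,
and its value at $t=1$ is $\Ent f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:si}]
Fix a pinning $\tau$ on $V\sm S$. Variances and covariances are taken under
$\mu^\tau$, and $x,y$ range over $S$. We claim that
\begin{equation}\label{eq:chain}
\sum_{x\ne y}(h_x+h_y-h_{xy})\le\sum_{x\ne y}\Cov(g_x,g_y)
\le\eta\sum_x\Var(g_x)\le\frac{\eta}{b}\sum_xh_x .
\end{equation}
Averaging over $\tau$ then proves the lemma, by~\eqref{eq:increments}.

The first inequality follows from $\log u\le u-1$:
\[
h_x+h_y-h_{xy}=\mu^\tau\Big[g_{xy}\log\frac{g_xg_y}{g_{xy}}\Big]
\le\mu^\tau[g_xg_y]-1=\Cov(g_x,g_y).
\]
For the second, let $m(x,a)=\mu^\tau(\sigma_x=a)$. When $x\ne y$,
\[
m(x,a)J^\tau(x,a;y,c)=\Cov\big(\IND\{\sigma_x=a\},\IND\{\sigma_y=c\}\big).
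\]
So $J^\tau$ is self-adjoint in $L^2(m)$, and
$\langle v,J^\tau v\rangle_m\le\eta\langle v,v\rangle_m$ for all $v$. Taking
$v(x,a)=g_x(a)-1$ gives the second inequality.

For the third, fix $x$ and let $s=\sum_am(x,a)|v(x,a)|$. The numbers $m(x,a)v(x,a)$
sum to zero, so each has absolute value at most $s/2$. Thus $|v(x,a)|\le s/(2b)$, and
$\Var(g_x)\le s^2/(2b)\le h_x/b$ by~\eqref{eq:pinsker}.
\end{proof}

\begin{remark}
The inequality $\psi(1)\le K\varphi(1)$ reads
$\sum_x\Ent(\mu[f\mid\sigma_x])\le(1+\eta/b)\Ent f$. This is the approximate
subadditivity of entropy obtained in~\cite{BCC21}.
\end{remark}

\section{Spectral independence for contractive distributions}\label{sec:coupling}

In~\cite{BCC21}, two pinned measures are compared by solving a Poisson equation. The
familiar perturbation bound for contractive chains (see~\cite{Oll09,RS18}) does the
same with the triangle inequality for $W_d$.

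\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Let $\tau'$ extend $\tau$ by the spin $a$ at $x$. Write $\pi,\pi',P,P'$ for
$\mu^\tau,\mu^{\tau'},P^\tau,P^{\tau'}$. Following an optimal coupling of $\pi$ and
$\pi'$ by one contractive step gives $W_d(\pi P,\pi'P)\le\kappa W_d(\pi,\pi')$.
Averaging the locality bound over $\sigma\sim\pi'$ gives
$W_d(\pi'P,\pi'P')\le\gamma\Phi w(x)$. Since $\pi P=\pi$ and $\pi'P'=\pi'$,
\[
W_d(\pi,\pi')\le\kappa W_d(\pi,\pi')+\gamma\Phi w(x).
\]
In any coupling of $\pi$ and $\pi'$, the spins at $y$ differ with probability at
least $\frac12\sum_c|J^\tau(x,a;y,c)|$. Therefore
\[
\sum_{y,c}|J^\tau(x,a;y,c)|\,w(y)\le2W_{d_w}(\pi,\pi')
\le2\gamma W_d(\pi,\pi')\le\frac{2\gamma^2\Phi}{1-\kappa}\,w(x).
\]
If $J^\tau v=\lambda v$ with $v\ne0$, evaluating at a pair that maximizes
$|v(x,a)|/w(x)$ now gives $|\lambda|\le2\gamma^2\Phi/(1-\kappa)$.
\end{proof}

\begin{remark}\label{rem:local}
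A select-update dynamics in the sense of~\cite{BCC21} selects a block by a rule that
ignores the pinning, and updates it by a rule that sees the pinning only inside the
block. We can couple $P^\tau$ and $P^{\tau'}$ to select the same block, and to make
the same update unless it contains $x$. Suppose that blocks have size at most $M$ and
contain any given vertex with probability at most $p$. The family is then
$pM$-local for $w\equiv1$. The same coupling shows that the Glauber dynamics, which
stays put when it selects a pinned vertex, is $(1/n)$-local for every $w$. These two
cases give Theorems~1.11 and~1.10 of~\cite{BCC21}, with the same constants.
\end{remark}

\section{Optimal mixing of the Swendsen--Wang dynamics}\label{sec:sw}

Let $\mu(\sigma)\propto e^{\beta|M(\sigma)|}$, where $\beta>0$ and $M(\sigma)$ is
the set of monochromatic edges. A step of the Swendsen--Wang dynamics
$P_{\mathrm{SW}}$ retains each edge of $M(\sigma)$ independently with probability
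$1-e^{-\beta}$. It then gives each component of the retained graph an independent
uniform spin.

The proof of Theorem~\ref{thm:sw} in~\cite{BCC21} follows~\cite{BCP21} and
factorizes entropy in the joint space of spins and edges. We instead compare
$P_{\mathrm{SW}}$ with a block dynamics, by revealing a set of candidate edges
together with the spins at their endpoints. This device appears
in~\cite[Proposition~4.2]{GP27}, and that paper also obtains entropy contraction for
$P_{\mathrm{SW}}$. Comparison with an update of isolated vertices goes back
to~\cite{BCSV19}.

\begin{proof}[Proof of Theorem~\ref{thm:sw}]
Draw $\sigma$ from $\mu$. Independently, let $\omega$ contain each edge of $G$
independently with probability $1-e^{-\beta}$. The retained set can be realized as
$R=\omega\cap M(\sigma)$. The pair $(\sigma,R)$ has the Edwards--Sokal law,
proportional to $(e^\beta-1)^{|R|}\IND\{R\subset M(\sigma)\}$. Given $R$, the
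configuration $\sigma$ is thus uniform among those that are constant on the
components of $(V,R)$. Hence
\[
P_{\mathrm{SW}}f(\sigma)=\E\big[\,\E[f(\sigma)\mid R]\;\big|\;\sigma\big],
\]
and in particular $P_{\mathrm{SW}}$ is reversible.

Let $B$ be the set of vertices that meet no edge of $\omega$, and let $\alpha$ be
the law of $B$. The set $R$ is a function of $(\omega,\sigma_{V\sm B})$. Since
$\omega$ is independent of $\sigma$, we also have
$\E[f(\sigma)\mid\omega,\sigma_{V\sm B}]=\mu_Bf(\sigma)$. By Jensen's inequality,
conditional expectation does not increase entropy. Taking entropies on the joint
probability space, we obtain
\[
\Ent(P_{\mathrm{SW}}f)\le\Ent\big(\E[f(\sigma)\mid R]\big)
\le\Ent\big(\E[f(\sigma)\mid\omega,\sigma_{V\sm B}]\big)
=\sum_{B'\subset V}\alpha_{B'}\Ent(\mu_{B'}f),
\]
which is~\eqref{eq:dominated}. Moreover, every vertex $x$ satisfies
\[
\Pr(x\in B)=e^{-\beta\deg(x)}\ge\frac{1}{e^{\beta\deg(x)}+q-1}\ge b,
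\]
because the fraction is the probability of spin $2$ at $x$ when all its neighbors
are pinned to spin $1$. So $\delta(\alpha)\ge b$, and the result follows from
Theorem~\ref{thm:main} and Lemma~\ref{lem:mixing}.
\end{proof}

\end{document}
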